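# A SHORT PROOF OF THE LOSS BOUND FOR SELF-TUNING FIXED-SHARE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This note gives a short, self-contained proof of a result of Bousquet [1] on the FIXED-SHARE algorithm of Herbster and Warmuth [4]. Take $n\ge2$ experts, $T\ge2$ trials and a $(c,\eta)$-realizable loss, such as the log loss. With a $(\frac12,\frac12)$-Dirichlet prior, the shifting rate can be tuned on-line in $O(nT)$ memory, and the optimally tuned loss bound grows by at most $c\ln2+\frac c2\ln(T-1)$. The Bernoulli estimate behind this bound, which [1] states without proof, follows here from one observation: adding an independent copy to a binomial variable cannot increase its largest point probability. We also show that the same bound, claimed in [1] for the uniform prior, fails for $T\ge3$. The correct additional cost for that prior is $c\ln T$.

## 1. SETTING

There are $n\ge2$ experts and $T\ge2$ trials. At trial $t$ the algorithm chooses a probability vector $(v_{t,i})_{i\le n}$ and predicts with it. Expert $i$ then suffers a loss $L(t,i)\in\mathbb R\cup\{+\infty\}$, finite for at least one $i$, and the algorithm suffers $L(t,A)$. As in [4], the loss is $(c,\eta)$-realizable for some $c,\eta>0$, which means that the prediction is formed so that

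$$L(t,A)\le -c\ln\sum_{i=1}^n v_{t,i}\,e^{-\eta L(t,i)}. \tag{1}$$

For the log loss, the weighted average of the experts' predictions gives equality in (1) with $c=\eta=1$. The bounds of [1] are the case $c\eta=1$ of those considered here.

A sequence of experts is written $\boldsymbol e_t=(e_1,\dots,e_t)$. Its number of shifts $s(\boldsymbol e_t)$ counts the $\tau<t$ with $e_{\tau+1}\ne e_\tau$. We put

$$L_{1..t,\boldsymbol e_t}=\sum_{\tau\le t}L(\tau,e_\tau),\qquad \ell(\boldsymbol e_t)=e^{-\eta L_{1..t,\boldsymbol e_t}},\qquad \ell(\boldsymbol e_0)=1,$$

and denote the total loss of the algorithm by $L_{1..T,A}$. The conventions $0^0=1$ and $0\ln\infty=0$ apply throughout.

The main result of [1] consists of an algorithm and a loss bound, which are Theorems 1 and 3 both there and here. Essentially the same algorithm appears in earlier work of Volf and Willems [7], and Koolen and de Rooij [5] analyse it with hidden Markov models. Sections 2 and 3 are a compressed form of the standard argument of [8] and [5]. The new step is the proof of Lemma 1 in Section 4.

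## 2. FIXED $\alpha$

Let $P$ be any positive prior on sequences of $T$ experts, with marginals $P(\boldsymbol e_t)$. Define $W_0=1$ and

$$W_t=\sum_{\boldsymbol e_t}P(\boldsymbol e_t)\,\ell(\boldsymbol e_t),\qquad v_{t,i}=\frac1{W_{t-1}}\sum_{\boldsymbol e_t:\,e_t=i}P(\boldsymbol e_t)\,\ell(\boldsymbol e_{t-1}).$$

The $v_{t,i}$ are the Bayes weights, written $P(E_t=i\mid\boldsymbol y_{t-1})$ in [1]. They sum to one because $P(\boldsymbol e_{t-1})$ is a marginal of $P(\boldsymbol e_t)$. By their definition,

$$\sum_i v_{t,i}\,e^{-\eta L(t,i)}=\frac{W_t}{W_{t-1}}. \tag{2}$$

Summing (1) over $t$ and keeping a single term of $W_T$ gives, for every $\boldsymbol e_T$,

$$L_{1..T,A}\le-c\ln W_T\le c\eta\,L_{1..T,\boldsymbol e_T}-c\ln P(\boldsymbol e_T). \tag{3}$$

FIXED-SHARE with rate $\alpha$ corresponds to the prior

$$P_\alpha(\boldsymbol e_t)=\frac{\alpha^k(1-\alpha)^{t-1-k}}{n(n-1)^k},\qquad k=s(\boldsymbol e_t).$$

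For a sequence $\boldsymbol e_T$ with $k$ shifts, the right side of (3) under $P_\alpha$ is smallest at $\alpha=k/(T-1)$. Its value there is

$$B(\boldsymbol e_T)=c\eta\,L_{1..T,\boldsymbol e_T}+c\ln n+ck\ln(n-1)+ck\ln\frac{T-1}{k}+c(T-k-1)\ln\frac{T-1}{T-k-1}.$$

This is the optimally tuned bound of [4]. The aim is to come close to it without knowing $k$ or $T$.

## 3. TUNING $\alpha$

We use the same class of priors as [1].

**Assumption 1.** *There are positive numbers $\gamma_{t,k}$, $0\le k<t$, such that $P(\boldsymbol e_t)=\gamma_{t,s(\boldsymbol e_t)}$.*

### 3.1. The updates

Such a prior factors out of any sum over sequences with a given number of shifts. So let $S_{t,i,k}$ be the set of sequences $\boldsymbol e_t$ that end in $i$ and have $k$ shifts, and put

$$u_{t,i,k}=\sum_{\boldsymbol e_t\in S_{t,i,k}}\ell(\boldsymbol e_{t-1}),\qquad u^m_{t,i,k}=\sum_{\boldsymbol e_t\in S_{t,i,k}}\ell(\boldsymbol e_t).$$

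The posterior probabilities of the pair $(i,k)$ before and after trial $t$ are

$$v_{t,i,k}=\frac{\gamma_{t,k}\,u_{t,i,k}}{W_{t-1}},\qquad v^m_{t,i,k}=\frac{\gamma_{t,k}\,u^m_{t,i,k}}{W_t}.$$

**Theorem 1.** *Under Assumption 1, the Bayes weights are $v_{t,i}=\sum_{k=0}^{t-1}v_{t,i,k}$. Starting from $v_{1,i,0}=1/n$, they are computed by the Loss Update*

$$v^m_{t,i,k}=\frac{e^{-\eta L(t,i)}\,v_{t,i,k}}{\sum_j e^{-\eta L(t,j)}\,v_{t,j}}\qquad(0\le k<t)$$

*and the Share Update*

$$v_{t+1,i,k}=\frac{\gamma_{t+1,k}}{\gamma_{t,k}}\,v^m_{t,i,k}+\frac{\gamma_{t+1,k}}{\gamma_{t,k-1}}\sum_{j\ne i}v^m_{t,j,k-1}\qquad(0\le k\le t),$$

*where the first term is absent for $k=t$ and the second for $k=0$.*

*Proof.* The formula for $v_{t,i}$ groups the sequences by their number of shifts, and $\gamma_{1,0}=1/n$ gives the starting value. The Loss Update follows from $u^m_{t,i,k}=e^{-\eta L(t,i)}u_{t,i,k}$ and (2). Deleting the last entry maps $S_{t+1,i,k}$ bijectively onto the disjoint union of $S_{t,i,k}$ and the sets $S_{t,j,k-1}$, $j\neq i$. Hence

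$$u_{t+1,i,k}=u^m_{t,i,k}+\sum_{j\ne i}u^m_{t,j,k-1}.$$

Multiplying by $\gamma_{t+1,k}/W_t$ gives the Share Update. $\square$

Trial $t$ uses $O(nt)$ numbers, so the memory requirement is $O(nT)$.

### 3.2. Two priors

Averaging $P_\alpha$ over a Beta$(\theta,\theta)$ distribution $\mu$, with $\theta>0$, gives a prior satisfying Assumption 1:

$$\gamma_{t,k}=\frac{q(k,t-1-k)}{n(n-1)^k},\qquad q(a,b)=\int_0^1\alpha^a(1-\alpha)^b\,d\mu=\frac{\Gamma(2\theta)\,\Gamma(a+\theta)\,\Gamma(b+\theta)}{\Gamma(\theta)^2\,\Gamma(a+b+2\theta)}. \tag{4}$$

Since $\Gamma(x+1)=x\Gamma(x)$, the two coefficients of the Share Update are

$$\frac{t-1-k+\theta}{t-1+2\theta}\qquad\text{and}\qquad\frac{k-1+\theta}{(n-1)(t-1+2\theta)}.$$

The uniform prior ($\theta=1$) and the Dirichlet prior ($\theta=\frac12$) thus give the updates in Propositions 1 and 2 of [1]. With $m=a+b$ and $\Gamma(a+\frac12)=\sqrt\pi\,(2a)!/(4^a a!)$, formula (4) becomes

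$$q_{\rm unif}(a,b)=\frac{a!\,b!}{(m+1)!},\qquad q_{\rm Dir}(a,b)=\frac{(2a)!\,(2b)!}{4^m\,a!\,b!\,m!}. \tag{5}$$

## 4. BOUNDS

Fix a sequence $\boldsymbol e_T$ with $k$ shifts, and write

$$m=T-1,\qquad a=k,\qquad b=m-k,\qquad p=\Big(\frac am\Big)^a\Big(\frac bm\Big)^b.$$

By (3), (4) and the definition of $B$,

$$L_{1..T,A}\le B(\boldsymbol e_T)+c\ln\frac{p}{q(a,b)}. \tag{6}$$

It remains to compare $q(a,b)$ with $p$. Let $X$ be the number of heads in $m$ tosses of a coin of bias $a/m$, so that $\Pr(X=a)=\binom ma p$.

**Theorem 2.** *If (1) holds and the prior on $\alpha$ is uniform, then for every $\boldsymbol e_T$,*

$$L_{1..T,A}\le B(\boldsymbol e_T)+c\ln T.$$

*Proof.* By (5), $p/q_{\rm unif}(a,b)=(m+1)\Pr(X=a)\le T$. Apply (6). $\square$

For the Dirichlet prior we toss the same coin twice as often.

**Lemma 1.** *For integers $a,b\ge0$ with $m=a+b\ge1$, and $p$ as above,*

$$\binom{2m}{2a}\,p\le\binom ma.$$

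*Proof.* We have

$$\Pr(X=j)=\frac{m!}{m^m}\cdot\frac{a^j}{j!}\cdot\frac{b^{m-j}}{(m-j)!}.$$

The factor $a^j/j!$ is largest at $j=a$, since each term is $a/j$ times the preceding one. Likewise the last factor is largest at $m-j=b$, which is again $j=a$. So $a$ is a most likely value of $X$. If $X'$ is an independent copy of $X$, then $X+X'$ counts the heads in $2m$ tosses, and

$$\binom{2m}{2a}p^2=\Pr(X+X'=2a)=\sum_j\Pr(X'=j)\Pr(X=2a-j)\le\Pr(X=a)=\binom ma p.$$

Divide by $p>0$. $\square$

**Theorem 3.** *Let $C_m=4^{-m}\binom{2m}{m}$. If (1) holds and $\alpha$ has the $(\frac12,\frac12)$-Dirichlet prior, then for every $\boldsymbol e_T$,*

$$L_{1..T,A}\le B(\boldsymbol e_T)+c\ln\frac1{C_{T-1}}\le B(\boldsymbol e_T)+c\ln2+\frac c2\ln(T-1).$$

*Proof.* Regrouping the factorials in (5) and using Lemma 1,

$$q_{\rm Dir}(a,b)=C_m\,\binom ma\Big/\binom{2m}{2a}\ \ge\ C_m\,p. \tag{7}$$

With (6) this gives the first inequality. The second is the classical estimate

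$$C_m^2=\prod_{j=1}^m\Big(1-\frac1{2j}\Big)^2\ge\frac14\prod_{j=2}^m\Big(1-\frac1j\Big)=\frac1{4m}.\qquad\square$$

**Earlier proofs.** The quantity $q_{\rm Dir}$ is the Krichevsky–Trofimov probability [6], and inequality (7) is known. Its consequence $q_{\rm Dir}\ge p/(2\sqrt m)$ is the step asserted in [1]. Willems, Shtarkov and Tjalkens [9] prove that consequence by tracking a ratio as $a$ and $b$ increase, which requires monotonicity properties of auxiliary real functions. The sharp form (7) goes back to Davisson, McEliece, Pursley and Wallace [3], and its elementary proof, presented in [2], is the closest to ours. That proof expands both sides into products of $m$ factors and shows by a counting argument that the factors can be matched one-to-one.

Lemma 1 replaces the function estimates, or the matching, by the fact that an average is at most a maximum. That convolution cannot increase the largest point probability is classical. We are not aware of an earlier use of it to prove (7).

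**Sharpness.** Take the log loss, and let expert 1 have loss $0$ and all other experts infinite loss at every trial. For $\boldsymbol e_T=(1,\dots,1)$, both steps of (3) are equalities and $p=1$. The algorithm therefore exceeds $B(\boldsymbol e_T)$ by exactly $-\ln q(0,T-1)$. This is $\ln T$ for the uniform prior and $-\ln C_{T-1}$ for the Dirichlet prior, so Theorem 2 and the first bound of Theorem 3 are attained.

Theorem 2 of [1] claims an additional cost of $c\ln2+\frac c2\ln(T-1)$ for the uniform prior as well. Since $T>2\sqrt{T-1}$ for $T\ge3$, the example refutes that claim, and by continuity so do sufficiently large finite losses. The expression for $\gamma_{T,k}$ in its proof lacks a factor $1/T$. The main result of [1], which uses the Dirichlet prior, is unaffected.
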